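\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.5in]{geometry}
\usepackage{booktabs}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\title{The Accuracy of the Logit Shift\\ by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Individual probabilities are often reconciled with an observed total by adding one constant to all of their log-odds. Rosenman and Olivella (2021) state that this ``logit shift'' matches the posterior probabilities given the total, up to an error of order $1/\sigma^2$, where $\sigma^2$ is the prior variance of the total. This note gives a half-page proof that sums one quantity in two orders. It needs no limit theorem, log-concavity, or Taylor expansion. For all scores and totals, the error is at most $1/(2\tilde\sigma^2)$, where $\tilde\sigma^2$ is the variance computed from the shifted scores. The $1/\sigma^2$ rate follows with an explicit constant that depends only on the size of the shift, and this dependence disappears when the total is moderate or the scores are bounded away from 0 and 1. Exact examples show that the rate is sharp, and that the original statement is false if one constant must serve for all scores and all totals.
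\end{abstract}

\section{Problem Description}

Suppose a model gives each voter in $\mathcal{V}=\{1,\dots,N\}$ a score $p_i\in(0,1)$, the predicted probability of a Democratic vote. The election then reveals only the number $D$ of such votes, an integer with $0<D<N$. A standard way to bring the scores into line with this count \citep[e.g.][]{ghitza2020} is to divide everyone's odds by the same $\alpha>0$:
\begin{equation}\label{eq:shift}
\frac{\tilde p_i}{1-\tilde p_i}=\frac{1}{\alpha}\cdot\frac{p_i}{1-p_i},
\qquad\text{with $\alpha$ chosen so that}\qquad \sum_{i\in\mathcal V}\tilde p_i=D .
\end{equation}
As $\alpha$ runs from $0$ to $\infty$, the sum falls continuously and strictly from $N$ to $0$, so exactly one $\alpha$ works. The $\tilde p_i$ are the \emph{logit-shifted} scores.

\citet{ro2021} justify this procedure as an approximate Bayesian update. Their main result, Theorem 3, says that in large samples $\tilde p_i$ is within $\mathcal{O}(1/\sum_j p_j(1-p_j))$ of the posterior probability.\footnote{A revised version was published as \citet{rmo2023}. All remarks here concern the 2021 text.} Their argument brackets $\alpha$ between ratios of Poisson-Binomial probabilities using log-concavity, estimates those ratios by a local limit theorem, and finishes with a Taylor expansion.

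The same comparison arises in survey sampling, where the posterior is known as rejective or conditional Poisson sampling. There, \citet{hajek1964} and \citet{boistard2012} obtain asymptotic expansions, by Fourier and Edgeworth methods, which give an error of order $1/\sum_j\tilde p_j(1-\tilde p_j)$. \citet{barthelme2019} obtain a related expansion by the saddlepoint method. The closest elementary result we know is Lemma 1 of \citet{ruetz2022}, which places the ratio of the posterior probability to $\tilde p_i$ between $1-\max_j\tilde p_j$ and $2$. Its lower bound is proved by double counting, but the interval does not shrink to $1$ as the variance grows.

In this note, we show that a suitably weighted double count gives the full rate, with explicit constants, at every sample size. The order of the error is known from the work above, and our contribution is the proof. The weight we use is due to \citet{sampford1967}. Comparing two families of sets through exchanges of elements is the switching method of combinatorics \citep[see][]{hasheminezhad2010}, and such exchanges are also used to simulate this posterior \citep{heng2020}. No cited result is used in the proofs. After setting up the posterior, we state the bounds, test their limits on exact examples, and discuss their scope.

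\section{The posterior update}

Let the votes $W_1,\dots,W_N$ be independent Bernoulli variables with means $p_1,\dots,p_N$. The target of the approximation is
\[
p_i^\star=\p\Big(W_i=1 \,\Big|\, \sum_{j\in\mathcal V}W_j=D\Big).
\]
For a set $A$ of $D$ voters, let $P(A)$ be the posterior probability that $A$ is exactly the set of Democratic voters. Then $p_i^\star=\sum_{A\ni i}P(A)$, and
\begin{equation}\label{eq:posterior}
P(A)\;\propto\;\prod_{j\in A}\frac{p_j}{1-p_j}\;\propto\;\prod_{j\in A}\frac{\tilde p_j}{1-\tilde p_j}.
\end{equation}
The two products differ by the factor $\alpha^D$, which is the same for every $A$. The original and shifted scores therefore have the same posterior.

\section{Logit shift is close to the posterior}

\subsection{Preliminaries}

Define
\[
\mu=\sum_j p_j,\qquad \sigma^2=\sum_j p_j(1-p_j),\qquad \tilde\sigma^2=\sum_j\tilde p_j(1-\tilde p_j).
\]
By Eq.~\ref{eq:posterior}, the error $\tilde p_i-p_i^\star$ is determined by the shifted scores alone, so we first bound it in terms of $\tilde\sigma^2$.

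\begin{theorem}\label{thm:core}
For all scores, every total $0<D<N$, and every $i$,
\begin{equation}\label{eq:odds}
\left(1+\frac{2}{\tilde\sigma^2}\right)^{-1}\le\frac{p_i^\star/(1-p_i^\star)}{\tilde p_i/(1-\tilde p_i)}\le 1+\frac{2}{\tilde\sigma^2},
\end{equation}
and
\begin{equation}\label{eq:error}
|\tilde p_i-p_i^\star|\le\frac{2\,\tilde p_i(1-\tilde p_i)}{\tilde\sigma^2}\le\frac{1}{2\tilde\sigma^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{sec:prf1}.
\end{proof}

The idea is to let voter $i$ trade votes with one other voter. This writes the odds ratio in Eq.~\ref{eq:odds} as a ratio of two sums over the same trades. Corresponding terms have equal numerators, and their denominators are at least $\tilde\sigma^2/2$ and differ by at most $1$.

\subsection{Main Results}

It remains to pass from $\tilde\sigma^2$ to $\sigma^2$. Theorem 3 of \citet{ro2021} does not say how $D$ may vary, or on what the implied constant may depend. This matters: with an absolute constant and unrestricted inputs, the statement is false, as Section \ref{sec:examples} shows.\footnote{The original argument inserts an additive error of order $1/\sigma^2$ into ratios of probabilities that are themselves $\mathcal O(1/\sigma)$. That step supports a relative error of order $1/\sigma$ near the mean, and gives no control in the far tails.} The next theorem gives the stated rate for all inputs, with the dependence of the constant made explicit.

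\begin{theorem}\label{thm:main}
Let $\Delta=\max_i|\tilde p_i-p_i^\star|$ and $\kappa=\max(\alpha,1/\alpha)$. For all scores and every total $0<D<N$,
\begin{equation}\label{eq:main}
\Delta\le\frac{\kappa}{2\sum_j p_j(1-p_j)} .
\end{equation}
Moreover, $\Delta=\mathcal O(1/\sigma^2)$ holds with no assumption on $\alpha$ in each of the following settings.
\begin{enumerate}
\item[(a)] If $|D-\mu|\le c\,\sigma^2$ with $c<1$, then $\Delta\le 1/\big(2(1-c)\sigma^2\big)$, whatever the scores.
\item[(b)] If all scores lie in $[\eta,1-\eta]$ with $\eta>0$, then $\Delta\le 1/(2\eta^2\sigma^2)$, whatever the total.
\item[(c)] If $D$ is drawn from the model, then $\E[\Delta]\le 5/\sigma^2$, whatever the scores. (When $D$ is $0$ or $N$, we set $\tilde p_i=p_i^\star=D/N$.)
\item[(d)] If the scores are the first $N$ terms of an i.i.d.\ sequence in $(0,1)$ and $D/N\to\delta\in(0,1)$, then almost surely $\Delta=\mathcal O(1/\sigma^2)$ as $N\to\infty$.
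\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{sec:prf2}.
\end{proof}

Part (a) allows totals up to $c\sigma$ standard deviations from the mean, far beyond the range of the central limit theorem. Part (c) needs nothing beyond the Bernoulli model itself. Part (d) covers the simulation designs of \citet{ro2021}, in which the total misses its expectation by 20\%.

\section{Examples}\label{sec:examples}

Two families of electorates, both solvable in closed form, show what can and cannot be improved. Table \ref{tab:examples} gives some values.

\paragraph{The rate is sharp.} Take $N=3D+1$. Give voter 1 the score $1/2$ and everyone else the score $r=(2D-1)/(6D)$. The scores sum to $D$, so $\alpha=1$ and $\tilde p_1=1/2$. The posterior odds of voter 1 are a ratio of consecutive Binomial$(3D,r)$ probabilities:
\[
\frac{p_1^\star}{1-p_1^\star}=\frac{D(1-r)}{(2D+1)r}=\frac{4D^2+D}{4D^2-1}.
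\]
Since $\sigma^2=(8D^2+D-1)/(12D)$, we get
\[
p_1^\star-\tilde p_1=\frac{D+1}{2(8D^2+D-1)}=\frac{D+1}{24D\,\sigma^2}>\frac{1}{24\,\sigma^2}.
\]

\paragraph{No single constant covers all inputs.} Take $N=n+1$ and $D=1$. Give voter 1 the odds $(2n-1)t$ and everyone else the odds $t>0$. The choice $\alpha=(2n-1)t$ yields $\tilde p_1=1/2$ and $\tilde p_j=1/(2n)$ for $j>1$, so it solves Eq.~\ref{eq:shift}. By Eq.~\ref{eq:posterior}, $p_1^\star=(2n-1)/(3n-1)$. Hence, for every $t$,
\[
p_1^\star-\tilde p_1=\frac{n-1}{6n-2}\longrightarrow\frac16 .
\]
With $t=1$ we have $\sigma^2\sim n/4\to\infty$, yet the error does not vanish. Here $\kappa/\sigma^2\to8$, so the factor $\kappa$ in Eq.~\ref{eq:main} cannot be replaced by any function that is $o(\kappa)$.

The same family shows that part (a) fails at $c=1$. Take $t=n^{-2/3}/2$, so that $\sigma^2\to\infty$ still holds. Then
\[
\sum_{j>1}p_j^2\le nt^2=\frac{1}{4n^{1/3}}\le\frac{1}{1+n^{1/3}}\le 1-p_1\le 1-p_1^2 .
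\]
Thus $\sum_jp_j^2\le1$, and for large $n$ we have $0\le\mu-D\le\mu-\sum_jp_j^2=\sigma^2$.

\begin{table}[bt]
\centering
\begin{tabular}{lrrrll}
\toprule
\textbf{Family} & $N$ & $\sigma^2$ & $\tilde\sigma^2$ & $p_1^\star-\tilde p_1$ & $1/(2\tilde\sigma^2)$\\
\midrule
First & 31 & 6.742 & 6.742 & 0.00680 & 0.0742\\
First & 301 & 66.75 & 66.75 & 0.000630 & 0.00749\\
First & 3001 & 666.7 & 666.7 & 0.0000626 & 0.000750\\
Second, $t=1$ & 31 & 7.516 & 0.742 & 0.163 & 0.674\\
Second, $t=1$ & 301 & 75.00 & 0.749 & 0.166 & 0.667\\
Second, $t=1$ & 3001 & 750.0 & 0.750 & 0.167 & 0.667\\
\bottomrule
\end{tabular}
\caption{The error for voter 1 and the bound of Theorem \ref{thm:core}, rounded from the closed forms. The two families have similar $\sigma^2$ but very different $\tilde\sigma^2$.}
\label{tab:examples}
\end{table}

\section{Discussion}

The accuracy of the logit shift follows from counting exchanges of votes, without estimating any Poisson-Binomial probability. The bound is also easy to use, since $\tilde\sigma^2$ is computed directly from the recalibrated scores. Summing Eq.~\ref{eq:error} over voters gives
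\[
\sum_{i\in\mathcal V}|\tilde p_i-p_i^\star|\le 2 .
\]
So for any subgroup of any electorate, the logit shift and the exact posterior disagree about the expected Democratic count by at most two votes.

The argument has limits. It bounds the error but does not identify its leading term, for which the expansions of \citet{hajek1964} and \citet{boistard2012} remain the appropriate tools. It also takes the independent Bernoulli model as given, and says nothing about whether the resulting posterior describes real voters well.

\appendix

\section{Proof of Theorem \ref{thm:core}}\label{sec:prf1}

Throughout, $A$ and $B$ denote sets of $D$ voters. Because $\sum_j\tilde p_j=D$, we can define
\[
T(A)=\sum_{j\notin A}\tilde p_j=\sum_{j\in A}(1-\tilde p_j).
\]
Adding the two expressions gives $2T(A)\ge\tilde\sigma^2$, since both $\tilde p_j$ and $1-\tilde p_j$ are at least $\tilde p_j(1-\tilde p_j)$.

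Fix $i$. A \emph{swap} is a pair $(A,B)$ in which $B$ arises from $A$ by replacing $i\in A$ with some $j\notin A$. By Eq.~\ref{eq:posterior}, we can give each swap the weight
\[
F(A,B)=(1-\tilde p_i)\,P(A)\,\tilde p_j=\tilde p_i\,P(B)\,(1-\tilde p_j).
\]
For a fixed $A\ni i$, the swaps are indexed by $j\notin A$, so their weights total $(1-\tilde p_i)P(A)T(A)$. For a fixed $B\not\ni i$, they are indexed by $j\in B$, so their weights total $\tilde p_iP(B)T(B)$. Dividing by $T$ and summing gives\footnote{Summing \emph{without} dividing by $T$ shows that the law proportional to $P(A)T(A)$ has marginals exactly $\tilde p_i$. This is the theorem of \citet{sampford1967}, and it is where the weight $T$ comes from.}
\[
x:=(1-\tilde p_i)\,p_i^\star=\sum_{\text{swaps}}\frac{F(A,B)}{T(A)},
\qquad
y:=\tilde p_i\,(1-p_i^\star)=\sum_{\text{swaps}}\frac{F(A,B)}{T(B)} .
\]
In every swap, $|T(A)-T(B)|=|\tilde p_j-\tilde p_i|\le1$, while both $T(A)$ and $T(B)$ are at least $\tilde\sigma^2/2$. So each is at most $1+2/\tilde\sigma^2$ times the other. Comparing the sums term by term, the same is true of $x$ and $y$. This is Eq.~\ref{eq:odds}.

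Finally, $x-y=p_i^\star-\tilde p_i$, so
\[
|p_i^\star-\tilde p_i|\le\frac{2}{\tilde\sigma^2}\min(x,y)\le\frac{2}{\tilde\sigma^2}\,\tilde p_i(1-\tilde p_i),
\]
where the last step uses $x$ if $p_i^\star\le\tilde p_i$, and $y$ otherwise. As $\tilde p_i(1-\tilde p_i)\le 1/4$, Eq.~\ref{eq:error} follows. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:prf2}

Put $m_j=p_j+\alpha(1-p_j)$. By Eq.~\ref{eq:shift}, $\tilde p_j=p_j/m_j$, and so
\begin{equation}\label{eq:var}
\tilde p_j(1-\tilde p_j)=\frac{\alpha}{m_j^2}\,p_j(1-p_j).
\end{equation}
Since $m_j\le\max(1,\alpha)$, we have $\alpha/m_j^2\ge1/\kappa$. Hence $\tilde\sigma^2\ge\sigma^2/\kappa$, and Eq.~\ref{eq:main} follows from Eq.~\ref{eq:error}.

\medskip\noindent(a) The function $u(1-u)$ is 1-Lipschitz on $[0,1]$, and the shift moves all scores in the same direction. Therefore $|\tilde\sigma^2-\sigma^2|\le\sum_j|\tilde p_j-p_j|=|D-\mu|$. This gives $\tilde\sigma^2\ge(1-c)\sigma^2$, and Eq.~\ref{eq:error} applies.

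\medskip\noindent(b) Here $\eta(1+\alpha)\le m_j\le1+\alpha$ for all $j$. By Eq.~\ref{eq:var},
\[
\frac{\tilde p_i(1-\tilde p_i)}{\tilde\sigma^2}\le\frac{p_i(1-p_i)}{\eta^2\sigma^2}\le\frac{1}{4\eta^2\sigma^2},
\]
and the first inequality of Eq.~\ref{eq:error} applies.

\medskip\noindent(c) If $|D-\mu|\le\sigma^2/2$, then $\Delta\le1/\sigma^2$ by (a). By Chebyshev's inequality, the opposite event has probability at most $4/\sigma^2$, and $\Delta\le1$ always.

\medskip\noindent(d) For fixed $a>0$, the average of $p_j/(p_j+a(1-p_j))$ over $j\le N$ converges almost surely to its expectation $H(a)$. By bounded convergence, $H(a)$ tends to $1$ as $a\to0$ and to $0$ as $a\to\infty$. Choose $K>1$ with $H(K)<\delta<H(1/K)$. The average is decreasing in $a$ and equals $D/N$ at $a=\alpha$. So almost surely $1/K<\alpha<K$ for all large $N$, and Eq.~\ref{eq:main} gives $\Delta\le K/(2\sigma^2)$. \qed

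\end{document}
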